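# On the best constant in the deceptivity bound for Hölder functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a Genetic Algorithm (GA) with binary coding, one-point crossover of probability $p_c$ and bit-flip mutation of probability $p_m$. The fitness $f$ is the sampling, on $l\ge2$ bits, of a function on $[0,1]$ with Hölder exponent $h\in(0,1]$ and constant $k$. Lutton and Lévy Véhel proved a bound $|f-f'|\le kB$, where $f'$ is Goldberg's adjusted function. We study the smallest constant $B^*$ that can replace $B$. With $S=\sum_{i=1}^l2^{-ih}$, we show that for all values of the parameters

$$B^*=p_mS+\frac{p_c}{l-1}\,\bigl(2S-2\log_2S+\vartheta\bigr),\qquad|\vartheta|\le9,$$

and we give an explicit upper bound within a factor $3/2$ of $B^*$. We obtain $B^*$ exactly for $h=1$, for $p_c=0$, and in the limit $h\to0$. The constant $B$ is too large by a factor of at least $(S-3)/4$, where $S$ has the order of $\min(l,1/h)$.

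We then estimate the worst loss of fitness at a maximizer of $f'$. With $\beta=(p_m+\frac{2p_c}{l-1})S$, this loss is asymptotic to $k\beta$ when $S\to\infty$ and $\beta\to0$.

**Key-words:** Genetic Algorithms, Hölder functions, Deceptivity, Walsh functions, Best constants.

## 1 Introduction

Crossover and mutation move the offspring of a good solution away from it. On an irregular function, a narrow peak may therefore attract a GA less than a lower but broader region. To choose the parameters of the algorithm, one would like to know how strong this effect can be for a given degree of irregularity.

Convergence theorems based on Markov chains [2] do not address this question directly. Two other lines of work are closer to it:

- Walsh analysis describes the action of the genetic operators on the fitness [1, 12, 14]. Goldberg [3] used it to define an adjusted function $f'$, and $f$ is called deceptive when the maxima of $f$ and $f'$ are at different places.
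- Regularity analysis bounds $|f-f'|$. Lutton and Lévy Véhel [9, Theorem 2], [10] did so for Hölder functions, by means of the Haar basis. Leblanc and Lutton [8] extended this approach to a regularity measured bit by bit. Pointwise regularity was later studied for evolution strategies [11].

To our knowledge, the bounds of [8, 9, 10] are the best available, and no matching lower bound has been given. We show that they do not have the right order for irregular functions, and we determine this order uniformly in the four parameters. The Haar method lets every coefficient take its worst value independently of the others. We work instead with the kernel of the operator $f\mapsto f-f'$, which also indicates how to build nearly extremal functions.

Our statements concern the static notion of deceptivity defined by $f'$. They are not running time estimates (see [4] on this distinction).

Sections 2 and 3 set up the framework. The main result, Theorem 1, is derived in section 4. Section 5 improves the bitwise bound of [8] and gives the exact constant for Lipschitz functions. Section 6 deals with the loss of fitness, and section 7 gives numerical values. The longer computations are in the appendices.

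## 2 Sampled Hölder functions

Throughout, $l\ge2$ and $0<h\le1$ (for $h>1$, Hölder functions on $[0,1]$ are constant). Let $\Omega_n=\{0,2^{-n},\dots,1-2^{-n}\}$ and $\Omega=\Omega_l$. We identify $x=\sum_ix_i2^{-i}$ with its string of bits, and write $\oplus$ for bitwise addition modulo 2. Note that $|x-y|\le x\oplus y$. A *cell of level $j$* is the set of points of $\Omega$ with prescribed first $j$ bits.

**Definition 1** *$\mathcal H$ is the set of functions $f:\Omega\to\mathbf R$ such that $|f(x)-f(y)|\le|x-y|^h$ for all $x,y$.*

Any $f\in\mathcal H$ extends to $[0,1]$ with the same exponent and constant, by the usual formula $\min_y(f(y)+|t-y|^h)$. The samplings of Hölder functions of constant $k$ are thus exactly the elements of $k\mathcal H$, and we take $k=1$.

Our estimates involve

$$S=\sum_{i=1}^l2^{-ih},\qquad\text{which satisfies}\quad S\ge\tfrac34\quad\text{and}\quad\tfrac14\min(l,1/h)\le S\le\tfrac32\min(l,1/h).$$

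To separate the scales, we use the truncated moduli $\omega_i(d)=\min(1,2^id)$.

**Proposition 1** *There are $\nu_1,\dots,\nu_l\ge0$, of sum $2^{-h}$, such that $\omega=\sum_i\nu_i\omega_i$ satisfies:*

*i) $\omega(d)\le d^h$ for $d\ge0$, with equality at $d=2^{-1},\dots,2^{-l}$;*

*ii) $d^h\le1.02\,\omega(d)$ for $2^{-l}\le d\le1/2$;*

*iii) $S-1\le\sum_ii\nu_i\le S$.*

*Moreover, $\nu_l\to1$ when $h\to0$ with $l$ fixed.*

**Proof:** Let $\omega$ interpolate $d^h$ linearly between the nodes $0,2^{-l},2^{1-l},\dots,2^{-1}$, and be constant afterwards. This function is concave. Define $2^i\nu_i$ as the drop of its slope at $2^{-i}$. The decomposition, i) and the last assertion follow. For iii), write

$$S=\sum_{t=1}^l\omega(2^{-t})=\sum_i\nu_i\,(i+1-2^{i-l}).$$

For ii), by scaling, it suffices to compare $d^h$ with its chord over $[1,2]$. The chord equals $\mathbf EX^h$, where $X\in\{1,2\}$ has mean $d$. Put $\psi(s)=\ln\mathbf EX^s$. As in Hoeffding's lemma, $\psi''$ is the variance of a variable with values in $[0,\ln2]$, so $\psi''\le(\ln2)^2/4$. Since $\psi(0)=0$, we get $h\psi(1)-\psi(h)\le(\ln2)^2/32<\ln1.02$. □

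## 3 Deceptivity analysis

### 3.1 The adjusted function and the known bounds

For $A\subset\{1,\dots,l\}$, let $\Psi_A(x)=(-1)^{\sum_{i\in A}x_i}$ and $\delta(A)=\max A-\min A$, with $\delta(\emptyset)=0$. Let $p_m,p_c\in[0,1]$, and put

$$\gamma=\frac{p_c}{l-1},\qquad\beta=(p_m+2\gamma)S.$$

The adjusted function [3] of $f=\sum_A\hat f(A)\Psi_A$ is

$$f'=\sum_A\hat f(A)\bigl(1-\gamma\,\delta(A)-2p_m|A|\bigr)\Psi_A.$$

**Definition 2 (Best constant)** $\displaystyle B^*=\sup_{f\in\mathcal H}\ \max_{x\in\Omega}|f(x)-f'(x)|$.

Theorem 2 of [9], with its constant written as a sum, states that

$$B^*\le B=\sum_{i=1}^l\bigl[p_m\,i+\gamma\,(i-2+2^{1-i})\bigr]\,2^{-ih}.\tag{1}$$

In the setting of [8], flipping bit $i$ changes $f$ by at most $w_i$. The same Haar argument then gives this sum with $w_i$ in place of $2^{-ih}$. We use these results only for comparison.

### 3.2 Mutation and crossover in terms of averages

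Let $P_jf(x)$ be the mean of $f$ over the strings that have the same first $j$ bits as $x$. Let $Q_jf(x)$ be its mean over those that have the same last $l-j$ bits, and $\bar f$ its mean over $\Omega$. Define

$$Lf(x)=\sum_{i=1}^l\bigl(f(x)-f(x\oplus2^{-i})\bigr),$$

$$C_jf=(I-Q_j)(I-P_j)f=(f-P_jf)+(\bar f-Q_jf),\qquad C=\sum_{j=1}^{l-1}C_j.$$

We have $L\Psi_A=2|A|\Psi_A$. Also, $C_j\Psi_A=\Psi_A$ if $\min A\le j<\max A$, and $C_j\Psi_A=0$ otherwise, so that $C\Psi_A=\delta(A)\Psi_A$. Such spectral descriptions are classical [12, 14]. They give

$$Df:=f-f'=p_mLf+\gamma\,Cf.\tag{2}$$

All these operators commute with one another and with the translations $x\mapsto x\oplus y$.

The eigenvalues of $C$ do not depend on $l$. Hence, if $g$ depends only on the first $n$ bits, then $Cg(x)=\sum_{y\in\Omega_n}\mu_n(y)g(x\oplus y)$, where

$$\mu_n=\sum_{j=1}^{n-1}\Bigl(\mathrm u_{\{0\}}-\mathrm u_{\Omega_n\cap[0,2^{-j})}-\mathrm u_{\Omega_j}+\mathrm u_{\Omega_n}\Bigr)\tag{3}$$

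and $\mathrm u_Y$ is the uniform probability on $Y$. At the origin,

$$\mu_n(0)=\sum_{j=1}^{n-1}(1-2^{-j})(1-2^{j-n})=n-3+(n+3)2^{-n}.\tag{4}$$

If the $n$-bit string $y\ne0$ has $a-1$ leading zeros and $b-1$ trailing zeros, then

$$\mu_n(y)=2^{-n}\bigl(n+3-2^a-2^b\bigr).\tag{5}$$

Since $2^a\ge a+1$, this is positive only if $a+b\le n$. In particular, $\mu_n(2^{-t})\le0$ for $1\le t\le n$.

Let $T_n=\sum_y\mu_n(y)_+$, where $s_+=\max(s,0)$. As $\mu_n$ has total mass zero,

$$|Cg|\le T_n\,(\max g-\min g)\quad\text{if $g$ depends only on the first $n$ bits.}\tag{6}$$

The following estimate is proved in appendix A.

**Proposition 2** *For all $n\ge1$, we have $-2\le T_n-2n+2\log_2(n+3)\le3$. In particular, $T_n\le2n$.*

## 4 Two-sided estimates for Hölder functions

### 4.1 The crossover term can be bounded in two ways

Let $f\in\mathcal H$. The mutation term satisfies $|Lf|\le S$.

For the crossover term, let $M_j$ be the mean of $d^h$ over $d\in\Omega\cap[0,2^{-j})$, so that $M_j\le2^{-jh}/(1+h)$. From $|f(x)-f(x\oplus d)|\le d^h$ we get $|f-P_jf|\le M_j$. The operator $Q_j$ averages over $2^j$ points, one of which is $x$, so $I-Q_j$ has norm $2(1-2^{-j})$ for the uniform norm. Therefore

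$$|Cf|\le U:=2\sum_{j=1}^{l-1}(1-2^{-j})M_j\le\frac2{1+h}\sum_{j=1}^{l-1}(1-2^{-j})\,2^{-jh}.\tag{7}$$

In particular, $B^*\le p_mS+\gamma U\le\beta$.

The second bound takes into account the cancellations between cut points. It follows the standard multiscale argument for transport on a tree (see for instance [7]). Put $o_i=2^{-ih}$ for $0\le i<l$, and $o_l=0$. On a cell of level $i$, the values of $f$ lie in an interval of length $o_i$. Starting from level 0, we may choose the interval of each cell inside that of its parent.

Let $g_i(x)$ be the left end of the interval chosen for the cell of level $i$ containing $x$. Then $g_0$ is constant and $g_l=f$. The difference $g_i-g_{i-1}$ depends only on the first $i$ bits and has values in $[0,o_{i-1}-o_i]$. By (6),

$$|Cf|\le\sum_{i=1}^l(o_{i-1}-o_i)\,T_i=\mathbf E\,T_N,\tag{8}$$

where $N$ is a random index with $\mathbf P(N=i)=o_{i-1}-o_i$.

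The mean $m=\sum_{i=0}^{l-1}2^{-ih}$ of $N$ lies in $[S,S+1]$, and $m\le\min\bigl(l,(1-2^{-h})^{-1}\bigr)$. For $0<t<m$ we thus have $\mathbf P(N\le t)\le t(1-2^{-h})\le t/m$. Consequently

$$\mathbf E\ln(m/N)\le\int_0^\infty\mathbf P(N\le me^{-s})\,ds\le1.$$

Proposition 2 now yields

$$|Cf|\le2m-2\log_2m+2\log_2e+3\le2S-2\log_2S+9.\tag{9}$$

### 4.2 One function is nearly extremal for both operators

For $1\le i\le l$, let $F_i$ be the continuous piecewise affine function on $[0,1]$, with nodes $\Omega_i\cup\{1\}$, which equals:

- 1 at the points 0 and 1, and at the nodes where $\mu_i>0$;
- 0 at the other nodes.

Then $|F_i(x)-F_i(y)|\le\omega_i(|x-y|)$. By Proposition 1, the restriction $f_*$ of $\sum_i\nu_iF_i$ to $\Omega$ belongs to $\mathcal H$.

The function $F_i$ vanishes at $2^{-1},\dots,2^{-i}$, by the observation following (5). Hence $F_i(0)-F_i(2^{-t})=\omega_i(2^{-t})$ for all $1\le t\le l$, and

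$$Lf_*(0)=S.\tag{10}$$

The crossover term is computed in appendix B, where we show that

$$Cf_*(0)\ge\sum_i\nu_iT_i\qquad\text{and}\qquad Cf_*(0)\ge\tfrac23\,U.\tag{11}$$

Complete the weights $\nu_i$ to a probability by a mass at $i=0$. Jensen's inequality gives $\sum_i\nu_i\log_2(i+3)\le\log_2(S+3)$. Since $S+3\le5S$, Propositions 1 and 2 imply

$$\sum_i\nu_iT_i\ge2(S-1)-2\log_2(S+3)-2\ge2S-2\log_2S-9.\tag{12}$$

### 4.3 The best constant

The estimates (10) and (11) hold for the same function at the same point, so they add up in (2). When $h\to0$, both $\sum_i\nu_iT_i$ and the right-hand side of (8) tend to $T_l$. Together with (7), (9) and (12), this proves our main result.

**Theorem 1** *Let $l\ge2$, $0<h\le1$ and $p_m,p_c\in[0,1]$. Then, with $U$ defined in (7),*

$$\boxed{\;p_mS+\frac23\,\frac{p_c}{l-1}\,U\ \le\ B^*\ \le\ p_mS+\frac{p_c}{l-1}\,U\;}$$

*and*

$$\boxed{\;\Bigl|\,B^*-p_mS-\frac{2p_c}{l-1}\,(S-\log_2S)\Bigr|\ \le\ \frac{9\,p_c}{l-1}\;}$$

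*In particular, $B^*=p_mS$ if $p_c=0$. When $h\to0$ with the other parameters fixed, $B^*\to p_ml+\frac{p_c}{l-1}T_l$.*

We add some comments.

- **Comparison with (1).** Subadditivity of $d^h$ gives $2M_j\le\sum_{i=j+1}^l2^{-ih}$. Summing over $j$ shows that $p_mS+\gamma U\le B$ in all cases. Next, expanding the square gives $S^2\le\sum_i(2i-1)2^{-ih}$, whence
$$B\ \ge\ p_m\frac{S(S+1)}2+\gamma\,\frac{S(S-3)}2\ \ge\ \frac{S-3}4\,\beta.$$
Since $\beta\ge B^*$, the ratio $B/B^*$ tends to infinity with $\min(l,1/h)$, uniformly in $(p_m,p_c)\neq(0,0)$.

- **Dependence on $l$.** When $l\to\infty$ with the other parameters fixed, $B^*$ tends to $p_m/(2^h-1)$, whereas $B$ tends to $p_m2^h/(2^h-1)^2$.

- **Dependence on the coding.** For every one-to-one coding of $\Omega$ on $l$ bits, including the Gray code, the best constant is at least $p_m(S-1)+\gamma(S-3)/2$ (appendix D). For large $S$, no such coding lowers the order found in Theorem 1.

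## 5 Bitwise differences and Lipschitz functions

### 5.1 A bound under bitwise regularity

Fix $x\in\Omega$. For a prefix $p\in\{0,1\}^{i-1}$, let $u(p)\in\{0,\dots,i-1\}$ be the length of the longest common prefix of $p$ and $x$, and let

$$\Delta_i(p)=f(p,x_i,x_{i+1},\dots,x_l)-f(p,1-x_i,x_{i+1},\dots,x_l).$$

Averaging over the bits $j+1,\dots,l$ one at a time gives, for $a\in\{0,1\}^j$,

$$(f-P_jf)(a,x_{j+1},\dots,x_l)=\sum_{i>j}2^{j-i}\sum_{p\text{ extending }a}\Delta_i(p).$$

Thus $C_jf(x)=\sum_{i>j}2^{-i}\sum_p\bigl(2^j\mathbf 1_{u(p)\ge j}-1\bigr)\Delta_i(p)$. Summing over $j$,

$$Cf(x)=\sum_{i=1}^l\sum_pc_i(p)\,\Delta_i(p),\qquad c_i(p)=2^{-i}\bigl(2^{u(p)+1}-1-i\bigr),\qquad\sum_pc_i(p)=0.\tag{13}$$

If $c_i(p)<0$ then $u(p)\le i-2$, and each value $u\le i-2$ is taken by $2^{i-2-u}$ prefixes. Hence

$$\kappa_i:=\sum_p|c_i(p)|=\sum_{u\ge0}2^{-u-1}\bigl(i+1-2^{u+1}\bigr)_+.\tag{14}$$

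**Theorem 2** *Let $f:\Omega\to\mathbf R$ satisfy $|f(x)-f(x\oplus2^{-i})|\le w_i$ for all $x$ and $i$. Then*

$$|f-f'|\le\sum_{i=1}^l(p_m+\gamma\kappa_i)\,w_i.$$

*If $w_i\ge\sum_{t>i}w_t$ for every $i$, some such $f$ attains this bound.*

**Proof:** The bound follows from (2), (13) and (14). For equality, take $x=0$ and $f(y)=-\sum_iy_iw_i\varepsilon_i(y)$, where $\varepsilon_i(y)=1$ if $c_i(y_1,\dots,y_{i-1})\ge0$ and $\varepsilon_i(y)=-1$ otherwise. Then $c_i(p)\Delta_i(p)=|c_i(p)|w_i$ and $f(0)-f(2^{-i})=w_i$.

It remains to check the hypothesis. Change $y_i$ from 0 to 1. If an earlier bit equals 1, no sign $\varepsilon_t$ changes, and $f$ changes by $\pm w_i$. Otherwise $\varepsilon_i=1$, and the later signs can only pass from 1 to $-1$. The change of $f$ then lies between $-w_i$ and $-w_i+2\sum_{t>i}w_t\le w_i$. □

Compared with the bitwise form of (1), the mutation coefficient falls from $i$ to 1. For crossover, we have $\kappa_1=0$, $\kappa_2=\frac12$, $\kappa_3=1$ and $\kappa_{i+1}-\kappa_i<1$. The coefficient is therefore the same for $i\le2$, and strictly smaller for $i\ge3$.

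### 5.2 The exact constant for $h=1$

Let $h=1$, so that $S=1-2^{-l}$ and $M_j=(2^{-j}-2^{-l})/2$. Theorem 2 applies with $w_i=2^{-i}$, but Lipschitz functions satisfy more. We show in appendix C that the terms $u\ge2$ of (14) can be dropped: for $f\in\mathcal H$,

$$|Cf|\le K:=\sum_{i=2}^l2^{-i}\Bigl(\frac{i-1}2+\frac{(i-3)_+}4\Bigr)=\frac9{16}-\frac{3l+1}{2^{l+2}}.\tag{15}$$

Conversely, let $f(t)=t$ for $t\le\frac12$ and $f(t)=\frac14+|t-\frac34|$ for $t\ge\frac12$. Then $f\in\mathcal H$ and $Lf(\frac12)=S$. Put $g_j=f-P_jf$, so that $C_jf(\frac12)$ is $g_j(\frac12)$ minus the mean of $g_j$ over $\Omega_j$.

- For $j\ge2$, $g_j$ equals $M_j$ on $\Omega_j\cap[\frac12,\frac34)$ and $-M_j$ on the rest of $\Omega_j$. Thus $C_jf(\frac12)=\frac32M_j$.
- For $j=1$, we have $g_1(\frac12)=\frac18$ and $g_1(0)=-M_1$. Thus $C_1f(\frac12)=\frac3{16}-2^{-l-2}$.

These values add up to $K$, and we have proved:

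**Theorem 3** *For $h=1$, $l\ge2$ and $p_m,p_c\in[0,1]$,*

$$\boxed{\;B^*=p_m\bigl(1-2^{-l}\bigr)+\frac{p_c}{l-1}\Bigl(\frac9{16}-\frac{3l+1}{2^{l+2}}\Bigr)\;}$$

## 6 A non-deceptivity criterion and its sharpness

A large value of $|f-f'|$ need not move the maximum. We therefore measure deceptivity itself.

**Definition 3 (Loss)** *Let $\Lambda(f)=\max f-\min\{f(y):y\text{ maximizes }f'\}$, and $\Lambda^*=\sup_{f\in\mathcal H}\Lambda(f)$.*

The strip argument of [9, section 6] gives $\Lambda^*\le2B$. To refine it, we need two estimates, valid for $R\ge0$. First, grouping the indices $2i-1$ and $2i$,

$$\sum_{j=1}^l\min(R,2^{-jh})\le\sqrt R\,\sum_{j=1}^l2^{-jh/2}\le\tfrac52S\sqrt R.\tag{16}$$

Second, the argument leading to (7), combined with (16), shows that

$$|v(s)-v(t)|\le2\min\bigl(R,(s\oplus t)^h\bigr)\ \text{ for all }s,t\in\Omega\quad\Longrightarrow\quad|Dv|\le5\beta\sqrt R.\tag{17}$$

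### 6.1 The loss is bounded

Let $f\in\mathcal H$, let $x$ maximize $f$, let $y$ maximize $f'$, and put $R=f(x)-f(y)$. Since $f'(y)\ge f'(x)$,

$$R\le Df(x)-Df(y)\le2B^*\le2\beta.$$

Expand $Df(x)-Df(y)$ using (2) and $C_jf=(f-P_jf)+(\bar f-Q_jf)$. Each of

$$f(x)-f(x\oplus2^{-j}),\qquad f(x)-P_jf(x),\qquad Q_jf(y)-Q_jf(x)$$

is at most $2^{-jh}$. Since $f\le f(y)+R$, each of

$$f(y\oplus2^{-j})-f(y),\qquad P_jf(y)-f(y)$$

is at most $\min(R,2^{-jh})$. By (16),

$$R\le\beta+\tfrac52\beta\sqrt{2\beta}\le\beta\,(1+4\sqrt\beta).$$

### 6.2 Construction of a deceptive function

Put $\eta=(3\log_2S+8)/S$ and $R=\beta(1-\eta-16\sqrt\beta)$. We show that $\Lambda^*\ge R$. We may suppose $R>0$, which forces $S\ge4$ and $R<\beta$.

Let $r=\lceil\log_2S\rceil$, so that $2\le r\le l$, and let $Z=[1-2^{-r},1]$. For $i\ge r$, define $\tilde F_i$ like $F_i$, but with the value 1 at all the nodes in $Z$. Then

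$$f=\sum_{i=r}^l\nu_i(\tilde F_i-1)$$

belongs to $\mathcal H$, is nonpositive, and vanishes at 0 and on $Z$.

By (3), the negative part of $\mu_i$ gives $Z$ a mass of at most $i2^{-r}\le i/S$. Formula (19) of appendix B thus yields $C\tilde F_i(0)\ge T_i-i/S$. Using (12), Proposition 1 and $T_i\le2i$, we obtain

$$Cf(0)\ge2S-4r-10,\qquad Lf(0)\ge\sum_{i\ge r}i\nu_i\ge S-1-r.$$

The mean of $Df$ over the cell $Z\cap\Omega$ is a value of $P_rDf=DP_rf$. The function $P_rf$ depends only on the first $r$ bits and has values in $[-1,0]$. By (2) and (6), this mean is at most $(p_m+2\gamma)r$. So there is $z\in Z\cap\Omega$ such that

$$Df(0)-Df(z)\ge(p_m+2\gamma)(S-3r-5)\ge\beta(1-\eta).\tag{18}$$

We now lower $f$ away from the origin, by setting

$$g(y)=\min\bigl(f(y),\,-\min(y^h,R)\bigr),\qquad V=\{y\in\Omega:y^h<R\}.$$

Then $g\in\mathcal H$, $\max g=g(0)=0$, and $g\le-R$ outside $V$. Moreover $0\le f-g\le R$, so (17) gives $|Df-Dg|\le5\beta\sqrt R$.

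For $y\in V$, (17) also applies to $v(t)=f(t\oplus y)-f(t)$, and gives $|Df(y)-Df(0)|\le5\beta\sqrt R$. Therefore

$$g'(y)\le-Df(0)+10\beta\sqrt R,\qquad g'(z)\ge-R-Df(z)-5\beta\sqrt R.$$

By (18), $g'(z)-g'(y)\ge\beta(1-\eta)-R-15\beta^{3/2}>0$. All the maximizers of $g'$ thus lie outside $V$, and $\Lambda(g)\ge R$.

### 6.3 The criterion

The two preceding subsections establish:

**Theorem 4** *For $l\ge2$, $0<h\le1$ and $p_m,p_c\in[0,1]$,*

$$\beta\Bigl(1-\frac{3\log_2S+8}S-16\sqrt\beta\Bigr)\ \le\ \Lambda^*\ \le\ \min\Bigl(2B^*,\ \beta(1+4\sqrt\beta)\Bigr).$$

*In particular, $\Lambda^*/\beta\to1$ when $S\to\infty$ and $\beta\to0$, with $\beta>0$.*

In practice, let $f\in k\mathcal H$ have maximum $f_1^*$. Let $V$ be a neighbourhood of the optimum, and let $f_2^*$ be the maximum of $f$ outside $V$. Every maximizer of $f'$ lies in $V$ as soon as

$$\boxed{\;f_1^*-f_2^*>k\,\min\Bigl(2p_mS+2\gamma U,\ \beta(1+4\sqrt\beta)\Bigr)\;}$$

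This replaces the test $f_1^*-f_2^*>2kB$ of [9]. When $S\to\infty$ and $\beta\to0$, the function $g$ above shows that the threshold cannot be lowered by any fixed factor.

## 7 Numerical values

The table gives the coefficients of $p_m$ and of $\gamma$ for $l=30$. The last column comes from Theorem 3 for $h=1$, and from the right-hand side of (7) otherwise.

| $h$ | mutation, bound (1) | mutation, new | crossover, bound (1) | crossover, new |
|---|---|---|---|---|
| 1 | 2.00 | 1.00 | 0.667 | 0.563 |
| 0.5 | 8.24 | 2.41 | 4.51 | 2.49 |
| 0.3 | 22.7 | 4.32 | 15.5 | 5.59 |
| 0.1 | 129.8 | 12.2 | 107.2 | 20.3 |

The second experiment of [9] uses $h=0.3$, $l=30$, $p_m=0.001$ and $p_c=0.7$. For these values, formula (1) gives $B\approx0.396$, while Theorem 1 gives $B^*<0.140$.

## 8 Conclusion

For a binary-coded GA with one-point crossover, the largest distance between $f$ and $f'$ over the Hölder class has the order of $k(p_m+p_c/l)\min(l,1/h)$. For all parameters, the best constant is known within a factor $3/2$, and within an additive error $9p_c/(l-1)$. It is known exactly for Lipschitz functions and in the absence of crossover.

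Two questions remain open:

1. *The exact value of $B^*$ for $0<h<1$ and $p_c>0$.* By Kantorovich duality, it is a maximum over $x$ of optimal transport costs for the concave cost $d^h$. We have not obtained a closed form.
2. *The best coding.* For large $S$, appendix D leaves room for a gain by a factor of up to about 4 on the crossover term. A related coding problem, with convex powers of the distance, is solved in [13] for exponents between 1 and 2.

## A Estimation of $T_n$

Let $s=n+3$, and let $X,X'$ be independent variables taking the value $2^a$ with probability $2^{-a}$, for $a\ge1$. In (5), each pair $(a,b)$ with $a+b\le n$ corresponds to $2^{n-a-b}$ strings. Hence

$$T_n=\mu_n(0)+\rho_n,\qquad\rho_n=\mathbf E\,(s-X-X')_+.$$

We note for appendix B that $\rho_1=0$, $\rho_2=\frac14$, and $\rho_n\ge(n-2)/2$ for $n\ge3$. The last inequality comes from the pairs $(1,1)$, $(1,2)$ and $(2,1)$.

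By (4),

$$T_n=2n+s2^{-n}-\mathbf E\min(s,X+X').$$

Write $s=2^qt$, with $q$ an integer and $1\le t<2$. Then $\xi:=\mathbf E\min(s,X)=q+t$. As $0.9\le t-\log_2t\le1$, we have

$$\log_2s+0.9\le\xi\le\log_2s+1.$$

For $v,w\in[0,1]$, we have $v+w-vw\le\min(1,v+w)\le v+w$. Taking $v=\min(1,X/s)$ and $w=\min(1,X'/s)$ gives

$$2\xi-\xi^2/s\le\mathbf E\min(s,X+X')\le2\xi.$$

Finally, $0\le s2^{-n}\le2$, and $\xi^2/s\le(1+\log_2s)^2/s\le9/4$ because $s\ge4$. So $T_n-2n+2\log_2s$ lies between $-2$ and $2-1.8+2.25<3$. □

## B Computation of the crossover term of the test functions

Fix $1\le i\le l$. Put $\theta=1-2^{i-l}$ and, for $1\le j\le l-1$,

$$\alpha_j=2^{-|i-j|-1}\bigl(1-2^{\max(i,j)-l}\bigr)\ge0.$$

Let $F$ be continuous and piecewise affine with nodes $\Omega_i\cup\{1\}$. Suppose that $F(0)=F(1)=1$ and $F(2^{-t})=0$ for $1\le t\le i$. We claim that

$$\boxed{\;CF(0)=\sum_{y\in\Omega_i}\mu_i(y)F(y)+\sum_{j=1}^{l-1}\alpha_j\;}\tag{19}$$

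For $n\ge i$ and $z\in\Omega_i$, the mean of $F$ over $\Omega_n\cap[z,z+2^{-i})$ is

$$F(z)+\tfrac12(1-2^{i-n})\bigl(F(z+2^{-i})-F(z)\bigr).$$

The correction terms telescope when summed over consecutive $z$. Since $F(0)=F(1)$, the mean of $F$ over $\Omega_n$ is the same for all $n\ge i$. There are two cases.

1. If $j\ge i$, then $Q_jF(0)=\bar F$. Thus $C_jF(0)=F(0)-P_jF(0)=2^{i-1}(2^{-j}-2^{-l})=\alpha_j$.
2. If $j<i$, telescoping over $[0,2^{-j}]$ shows that $P_jF(0)$ is the mean of $F$ over $\Omega_i\cap[0,2^{-j})$, minus $\theta2^{j-i-1}=\alpha_j$. Thus $C_jF(0)$ is $\alpha_j$ plus the integral of $F$ against the $j$-th term of (3), with $n=i$.

This proves (19). In particular $CF_i(0)=T_i+\sum_j\alpha_j$, which gives the first inequality of (11).

For the second, define $U_i$ like $U$, with $\omega_i(d)$ in place of $d^h$. Proposition 1 ii) gives $U\le1.02\sum_i\nu_iU_i$. As $0.68/1.02=2/3$, it suffices to show that $CF_i(0)\ge0.68\,U_i$.

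The mean of $\omega_i$ over $\Omega\cap[0,2^{-j})$ is $(1-2^{j-i})_++\alpha_j$. By (4), $U_i=2\mu_i(0)+2\sum_j(1-2^{-j})\alpha_j$, so that

$$CF_i(0)-0.68\,U_i=\rho_i-0.36\,\mu_i(0)-\sum_{j=1}^{l-1}\bigl(0.36-1.36\cdot2^{-j}\bigr)\alpha_j.$$

In the last sum, only the coefficient of $\alpha_1$ is negative. Moreover $\alpha_j\le\theta2^{-|i-j|-1}$, with equality for $j=1$. This sum is therefore at most $\theta\sigma_i\le(\sigma_i)_+$, where

$$\sigma_i=\sum_{j\ge1}\bigl(0.36-1.36\cdot2^{-j}\bigr)2^{-|i-j|-1}=0.54-2^{-i}\Bigl(0.68\,i+\frac{44}{75}\Bigr).$$

Formula (4) and appendix A give the following bounds. For $i\ge5$ we use $\mu_i(0)\le i-2.75$.

| $i$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $\rho_i-0.36\,\mu_i(0)$ is at least | 0 | 0.16 | 0.23 | 0.48 | $0.14\,i-0.01$ |
| $(\sigma_i)_+$ is at most | 0 | 0.06 | 0.22 | 0.34 | 0.54 |

In each column the first entry is at least the second, which completes the proof of (11). □

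## C Cancellations in the Lipschitz case

We prove (15) at a point $x$. Complementing all the bits is a reflection of $\Omega$, which preserves $\mathcal H$ and commutes with $C$. We may thus assume that $x_2=0$.

Extend $f$ to a 1-Lipschitz function $F$ on $[0,1]$. Let $J_i(p)$ be the interval, of length $2^{-i}$, between the two points that appear in $\Delta_i(p)$. It lies in the dyadic interval with prefix $p$. By (13),

$$Cf(x)=-\int_0^1G\,\frac{dF}{dt}\,dt,\qquad G=\sum_{i,p}(-1)^{x_i}c_i(p)\,\mathbf 1_{J_i(p)}.$$

So $|Cf(x)|\le\int|G|$, as in the classical formula for transport on the line.

The term $(i,p)$ of $G$ has *height* $|c_i(p)|$ and *mass* $2^{-i}|c_i(p)|$. Call it *exceptional* if $c_i(p)<0$ and $u(p)\ge2$, and let $m_e$ be the total mass of the exceptional terms. By (14), the total mass of all the terms is $K+2m_e$.

Write $G=G_+-G_-$, where $G_+$ is the sum of the positive terms and $-G_-$ is the sum of the negative ones. Then

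$$\int|G|=K+2m_e-2\int\min(G_+,G_-),$$

and it suffices to show that $\int\min(G_+,G_-)\ge m_e$.

Put $e_i=2^{-i}(i-7)_+$, so that $\sum_ie_i\le1/64$. The exceptional terms with given $i$ and given $u=u(p)$ have disjoint supports, height at most $e_i$, and total mass at most $2^{-u-2}e_i$. We divide the exceptional terms into two groups.

**1. The terms with $x_i=x_{u+1}=0$.** These terms are negative, and their prefix $p$ begins with $x_1\dots x_u1$. Since $u\ge2$, their supports lie to the right of $x$, in the same quarter of $[0,1]$ as $x$. They are thus contained in $[x,x+\frac14]=J_2(x_1)$, where $G_+\ge c_2(x_1)=\frac14$.

At any point, the heights of these terms add up to at most $1/64$. Hence the integral of $\min(G_+,G_-)$ over the half of $[0,1]$ with first bit $x_1$ is at least their total mass.

**2. The other terms.** For each of them, $x_n=1$ for $n=i$ or for $n=u+1$, and in both cases $n\ge3$. Put $t_n=e_n+2^{-n-1}$. The terms associated with a given $n$ have total mass at most

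$$\sum_{u\ge2}2^{-u-2}e_n+\frac{2^{-n-1}}{64}\le\frac{t_n}8.$$

Now consider the other half of $[0,1]$. For $n\ge2$, the terms of index $n$ supported there have $u(p)=0$ and $c_n(p)=-2^{-n}(n-1)$. In particular, $G_-\ge\frac14$ on the interval $J=J_2(1-x_1)$, which has length $\frac14$.

If $n\ge3$ and $x_n=1$, the terms of index $n$ in this half are positive, of height $2^{-n}(n-1)\ge t_n$. Their supports form a periodic set of density $\frac12$, whose period $2^{1-n}$ divides $\frac14$. They therefore cover a subset of $J$ of measure $\frac18$. Since $\sum_{n\ge3}t_n\le\frac1{64}+\frac18<\frac14$, we obtain

$$\int_J\min(G_+,G_-)\ge\frac18\sum_{n\ge3,\ x_n=1}t_n,$$

which is at least the total mass of the second group.

Adding the contributions of the two halves gives $\int\min(G_+,G_-)\ge m_e$. □

## D A lower bound for arbitrary codings

**Proposition 3** *For every bijection $\pi:\Omega\to\Omega$, there is $g\in\mathcal H$ such that $f=g\circ\pi$ satisfies*

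$$\max|f-f'|\ge p_m(S-1)+\gamma\,\frac{S-3}2.$$

**Proof:** The edge-isoperimetric inequality [5, 6] states that at least $|Y|\log_2(2^l/|Y|)$ edges of the cube leave any nonempty $Y\subset\Omega$. The number of these edges is $\sum_{x\in Y}L\mathbf 1_Y(x)$. Since $\delta(A)\ge|A|-1$, the operator $C-\frac12L+I$ is positive semidefinite. Hence, if $|Y|\le2^{l-i}$,

$$\sum_{x\in Y}D\mathbf 1_Y(x)\ge|Y|\bigl(p_mi+\gamma(i/2-1)\bigr).$$

Cut the line into half-open intervals of length $2^{-i}$, with a uniformly random offset, and pull this partition back by $\pi$. Each part has at most $2^{l-i}$ elements. Two strings $x,y$ fall in the same part with probability $1-\omega_i(|\pi(x)-\pi(y)|)$.

Sum the last inequality over the parts, take expectations, and sum over $i$ with the weights $\nu_i$. Since $D$ vanishes on constants, the functions $f_x(y)=-\omega(|\pi(x)-\pi(y)|)$ satisfy

$$2^{-l}\sum_xDf_x(x)\ge\sum_i\nu_i\bigl(p_mi+\gamma(i/2-1)\bigr)\ge p_m(S-1)+\gamma\,\frac{S-3}2.$$

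The function $\omega$ is nondecreasing, subadditive and at most $d^h$. Each $f_x$ is therefore of the form $g\circ\pi$ with $g\in\mathcal H$, and one of them has the required property. □
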